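# Partially Asynchronous Nonexpansive Iterations with Arbitrarily Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed, partially asynchronous iteration of Tseng, Bertsekas, and Tsitsiklis is studied with an arbitrary, possibly infinite, set of processors. The mapping is nonexpansive in the supremum norm and has a fixed point, and the relaxation parameters are bounded away from 0 and 1. Convergence in norm is proved for every bound $B$ on delays and idle periods, under either of two conditions: (i) the mapping is condensing, or (ii) on bounded sets, points with residual at most $\varepsilon$ lie within $o(\varepsilon\log(1/\varepsilon))$ of the fixed points. In (ii), $o$ cannot be replaced by $O$. Under a linear error bound with constant $K$, convergence is geometric at a rate independent of the number of processors. For relaxation parameter $1/2$, $B\ge3$, and $K\ge1$, the worst-case time to halve the error is $2^{\Theta(BK)}$. A convergence theorem for pseudo-nonexpansive mappings is also given, under a continuity condition and a condition on boxes.

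**Key words.** asynchronous algorithms, nonexpansive mappings, condensing mappings, error bounds, infinite networks, dynamic programming

**AMS subject classifications.** 47H09, 47H08, 65J15, 68W15

## 1. Introduction

We study the computation of a fixed point by processors that work at different speeds and use outdated information. Tseng, Bertsekas, and Tsitsiklis [19, Prop. 2.1] found conditions, short of contraction, under which such a computation converges for every bound on the delays. Their proof counts coordinates, so it needs finitely many of them, and it gives no rate. We prove convergence theorems and rates in which the number of processors plays no part.

Let $I$ be any nonempty set of processors, and let processor $i$ hold an element of a real Banach space $E_i$. Let $X$ be the space of families $x=(x_i)_{i\in I}$ with $\|x\|=\sup_i\|x_i\|<\infty$. When every $E_i$ is $\mathbb R$, this is $\ell_\infty(I)$. We are given a mapping $h:X\to X$ with components $h_i$. We use the following notation:

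- $\mathcal T_i$ is the set of times $t\ge0$ at which processor $i$ updates.
- $x^i(t)=(x_j(\tau_{ij}(t)))_{j\in I}$ is the outdated vector that it then uses.
- $\gamma_i(t)$ is its relaxation parameter.

The iteration is

$$
x_i(t+1)=\begin{cases}(1-\gamma_i(t))\,x_i(t)+\gamma_i(t)\,h_i(x^i(t))&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise.}\end{cases}\tag{1.1}
$$

**Assumption A** (partial asynchronism). There are an integer $B\ge1$ and a scalar $\eta\in(0,1/2]$ such that, for all $i$, $j$, and $t\in\mathcal T_i$:

(a) $t-B<\tau_{ij}(t)\le t$.

(b) Any $B$ consecutive nonnegative integers include an element of $\mathcal T_i$.

(c) $\eta\le\gamma_i(t)\le1-\eta$.

A *run* is a sequence generated by (1.1) under Assumption A from arbitrary initial vectors $x(1-B),\dots,x(0)$.

The theorem of [19] is always applied there in the relaxed form (1.1), which is the form we treat. In that form it concerns $X=\mathbb R^n$ and a continuous $h$ that is *pseudo-nonexpansive*, meaning that it does not increase the distance to any fixed point. It also requires a nonempty convex set of fixed points and a condition, Assumption B(d) of [19], on the coordinates farthest from that set.

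Asynchronous iterations of contractions in a maximum norm are well understood [1], [2], [3], [5], [9]. Beyond contractions, there are results for paracontractions [8], for Hilbert-space nonexpansive mappings with stepsizes adapted to the delays [11], [15], and for decentralized gradient methods with stepsizes independent of the delays [20]. These results concern finitely many processors. Error bounds give geometric convergence of asynchronous gradient projection with a sufficiently small stepsize [18]. Geometric rates that depend on the number of processors are known for the agreement algorithm [3], [14].

The synchronous theory in Banach spaces is due to Ishikawa [12] and to Edelstein and O'Brien [7]. It rests on the fact that the *residual* $\|x-h(x)\|$ tends to zero along every bounded orbit of $(1-\gamma)\mathrm{Id}+\gamma h$, when $h$ is nonexpansive and $0<\gamma<1$. We will see that this fact fails for (1.1), so another argument is needed.

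Our main result, Proposition 2.1, states that every run converges if $h$ is nonexpansive, is condensing, and has a fixed point. It needs neither finite dimension, nor convexity of the set of fixed points, nor Assumption B(d) of [19]. In §3 we replace the condensing property by an error bound and obtain a rate. In §4 we show that the error bound condition and the order of the exponent in the rate are sharp. These sections assume nonexpansiveness, which is stronger than pseudo-nonexpansiveness but holds in all the applications in [19]. Section 5 covers pseudo-nonexpansive mappings and contains the relaxed form of the theorem of [19]. Applications are in §6.

## 2. A general convergence theorem

Let $X^*$ be the set of fixed points of $h$, and let $\rho(x)$ be the distance from $x$ to $X^*$.

**Assumption B.**

(a) $\|h(x)-h(y)\|\le\|x-y\|$ for all $x,y\in X$.

(b) $X^*$ is nonempty.

Assumptions A and B alone do not imply convergence (Proposition 4.2). For a bounded set $S\subset X$, let $\chi(S)$ be the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $S$. The following property is due to Sadovskii [17].

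**Assumption C.** The mapping $h$ is *condensing*: $\chi(h(S))<\chi(S)$ for every bounded $S$ with $\chi(S)>0$.

This holds if $h$ maps bounded sets into compact sets, and it is automatic in finite dimension.

Given a run, we write

$$
d_t(y)=\max_{t-B<u\le t}\|x(u)-y\|,\qquad
Z(s,t;R)=\{y\in X:\ \|x(u)-y\|\le R\text{ for }s\le u\le t\}.
$$

The set $Z(s,t;R)$ is convex, and we call its elements *centers* of radius $R$ for the interval $[s,t]$. We also use the synchronous mapping

$$
f=(1-\eta)\,\mathrm{Id}+\eta h .
$$

The idea of the proof is that $f$ takes a center to a center of the same radius for a slightly shorter interval, whatever the schedule of the run. This resembles the invariance of Edelstein's asymptotic center [6]. A center for a long interval can therefore be exchanged for a center that is almost a fixed point. If the run did not converge, Assumption C would supply centers of smaller radius than any fixed point achieves.

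**PROPOSITION 2.1.** *Under Assumptions A, B, and C, every run converges in norm to an element of $X^*$.*

*Proof.* We begin with four lemmas, none of which uses Assumption C.

**LEMMA 2.1.** *Let $x^*\in X^*$.*

(a) *The sequence $d_t(x^*)$, $t\ge0$, is nonincreasing.*

(b) *For $0\le s\le u$, $x_i(u)$ is a convex combination of $x_i(s)$ and the values $h_i(x^i(\tau))$ with $\tau\in\mathcal T_i$, $s\le\tau<u$. All these points are within $d_s(x^*)$ of $x_i^*$. The weight of $x_i(s)$ is at least $\eta^{u-s}$, and that of $h_i(x^i(\tau))$ is at least $\eta^{u-\tau}$.*

*Proof.* We have $\|h_i(x^i(t))-x_i^*\|\le\|x^i(t)-x^*\|\le d_t(x^*)$. With (1.1), this gives (a). For (b), apply (1.1) repeatedly. A new value enters with weight at least $\eta$, and each time step multiplies the old weights by at least $\eta$. □

**LEMMA 2.2.** *Let $x^*\in X^*$, $s\ge0$, $L\ge1$, $R\ge d_s(x^*)$, and $\theta=\eta^L$. Then*

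$$
x^*+\theta(x(s)-x^*)\in Z(s,s+L;(1-\theta)R).
$$

*Proof.* For $s\le u\le s+L$, Lemma 2.1(b) gives $x_i(u)=\theta x_i(s)+(1-\theta)v$ with $\|v-x_i^*\|\le R$. The difference between $x_i(u)$ and the $i$th component of the proposed center is $(1-\theta)(v-x_i^*)$. □

**LEMMA 2.3.** *If $s\ge0$ and $s+2B\le t$, then $f$ maps $Z(s,t;R)$ into $Z(s+2B,t;R)$.*

*Proof.* Fix $y\in Z(s,t;R)$, a processor $i$, and a time $u\in[s+2B,t]$. Let $\tau$ be the last element of $\mathcal T_i$ smaller than $u$. Then $\tau\ge s+B$, so every component of $x^i(\tau)$ comes from a time in $[s,t]$. Hence $\|y-x^i(\tau)\|\le R$, and $p=h_i(x^i(\tau))$ satisfies $\|h_i(y)-p\|\le R$.

With $\gamma=\gamma_i(\tau)$, we can write

$$
x_i(u)=x_i(\tau+1)=(1-\eta)v+\eta p,\qquad
v=x_i(\tau)+\frac{\gamma-\eta}{1-\eta}\,(p-x_i(\tau)).
$$

Since $0\le(\gamma-\eta)/(1-\eta)\le\gamma$, the point $v$ lies on the segment from $x_i(\tau)$ to $x_i(\tau+1)$. Thus $\|y_i-v\|\le R$, and

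$$
\|f_i(y)-x_i(u)\|\le(1-\eta)\|y_i-v\|+\eta\|h_i(y)-p\|\le R.\qquad\square
$$

The next lemma uses Halpern's iteration [10] as a device in the analysis. The residual estimate is of the kind proved by Sabach and Shtern [16], and we include its derivation.

**LEMMA 2.4.** *For $y\in X$, define*

$$
z^0=y,\qquad z^m=\alpha_my+(1-\alpha_m)f(z^{m-1}),\qquad\alpha_m=\frac2{m+2}.
$$

(a) *If $y\in Z(s,t;R)$, $s\ge0$, and $s+2Bm\le t$, then $z^m\in Z(s+2Bm,t;R)$.*

(b) *For every $x^*\in X^*$,*

$$
\|z^m-x^*\|\le\|y-x^*\|,\qquad\|z^m-h(z^m)\|\le\frac{8\|y-x^*\|}{\eta(m+3)}.
$$

*Proof.* Part (a) follows by induction from Lemma 2.3 and convexity. The first inequality in (b) follows by induction because $f$ is nonexpansive and fixes $x^*$. It implies $\|y-f(z^m)\|\le\Delta$, where $\Delta=2\|y-x^*\|$.

Let $e_m=\|z^{m+1}-z^m\|$. Then $e_0\le\Delta/3$. For $m\ge1$, the identity

$$
z^{m+1}-z^m=(\alpha_{m+1}-\alpha_m)(y-f(z^m))+(1-\alpha_m)(f(z^m)-f(z^{m-1}))
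$$

gives

$$
e_m\le\frac{2\Delta}{(m+2)(m+3)}+\frac m{m+2}\,e_{m-1}.
$$

Since $m(m+3)\le(m+1)(m+2)$, induction yields $e_m\le2\Delta/(m+3)$. Therefore

$$
\eta\|z^m-h(z^m)\|=\|z^m-f(z^m)\|\le e_m+\alpha_{m+1}\Delta\le\frac{4\Delta}{m+3}.\qquad\square
$$

We return to Proposition 2.1. Assumption C has the following standard consequence:

(2.1) *A bounded sequence whose residuals tend to zero has a subsequence converging to a fixed point.*

Indeed, $\chi$ is unaffected by finitely many points, so the set $S$ of terms satisfies $\chi(S)=\chi(h(S))$. Hence $\chi(S)=0$, and $S$ is relatively compact.

For $x^*\in X^*$, let $\beta(x^*)=\lim_td_t(x^*)$. This function is 1-Lipschitz and has bounded level sets. By (2.1), it attains its minimum $\beta$ on $X^*$. Translate the space so that the minimum is attained at $0$, and write $d_t=d_t(0)$. We must show that $\beta=0$, so suppose that $\beta>0$.

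*Step 1: a coloring of the times.* Let $\theta=\eta^{2B}$, and let $S$ be the closed ball of radius $\theta\beta$ about $0$. Then $\chi(h(S))<\theta\beta$. This follows from Assumption C if $\chi(S)>0$, and from the compactness of $h(S)$ otherwise. So for some $\delta>0$, finitely many balls of radius $\theta\beta-2\delta$ cover $h(S)$.

For all large $s$, the point $\theta x(s)$ is within $\delta$ of $S$. One of these balls then has a center $c$ with

$$
\|h(\theta x(s))-c\|\le\theta\beta-\delta.\tag{2.2}
$$

Choose such a $c$ and call it the color of $s$.

There are a color $c$ and an integer $g$ with the following property: on arbitrarily long intervals, every $g$ consecutive times include one of color $c$. This is Brown's lemma [4]. To prove it, take a minimal set $F$ of colors such that arbitrarily long intervals use only colors in $F$, and take any $c\in F$. By minimality, the intervals that use only $F\setminus\{c\}$ have bounded length. Passing to second halves, we may also take the long intervals to begin arbitrarily late.

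*Step 2: a center of radius less than $\beta$.* Let $s$ have color $c$. Lemma 2.2 gives $\theta x(s)\in Z(s,s+2B;(1-\theta)d_s)$. Each processor $i$ updates at some time $\tau\in[s+B,s+2B-1]$, and then $\|x^i(\tau)-\theta x(s)\|\le(1-\theta)d_s$. By (2.2), the value $p=h_i(x^i(\tau))$ satisfies

$$
\|p-c_i\|\le(1-\theta)d_s+\theta\beta-\delta\le d_s-\delta .
$$

Let $\mu=\eta^{B+g}$. For $s+2B\le u\le s+2B+g$, Lemma 2.1(b) gives $x_i(u)=\mu p+(1-\mu)v$ with $\|v\|\le d_s$. As $i$ was arbitrary,

$$
\|x(u)-\mu c\|\le\mu(d_s-\delta)+(1-\mu)d_s=d_s-\mu\delta .
$$

For large $s$, the right side is at most $R=\beta-\mu\delta/2$. By Step 1, $\mu c$ is therefore a center of radius $R$ for arbitrarily long intervals.

*Step 3: passage to a fixed point.* Apply Lemma 2.4 with $y=\mu c$. For every $m$, part (a) gives a time $t_m$ with $d_{t_m}(z^m)\le R$. By part (b) and (2.1), a subsequence of $\{z^m\}$ converges to some $z^*\in X^*$. Since

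$$
\beta(z^*)\le d_{t_m}(z^*)\le R+\|z^m-z^*\|,
$$

we obtain $\beta(z^*)\le R<\beta$. This contradicts the definition of $\beta$. □

## 3. Error bounds and the rate of convergence

In this section we make no compactness assumption. We measure the error of a run by the nonincreasing quantity

$$
D_t=\inf_{x^*\in X^*}d_t(x^*).
$$

Fix $\bar x\in X^*$ and $R_0>d_0(\bar x)$, and define

$$
\omega(\varepsilon)=\sup\{\rho(x):\ \|x-\bar x\|\le3R_0,\ \|x-h(x)\|\le\varepsilon\}.
$$

**PROPOSITION 3.1.** *Let Assumptions A and B hold.*

(a) *If $\omega(\varepsilon)=o(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\downarrow0$, then the run converges in norm to some $x^\infty\in X^*$.*

(b) *Suppose that $\omega(\varepsilon)\le K\varepsilon$ for all $\varepsilon>0$, where $K>0$, and let $T=(2\lceil16K/\eta\rceil+1)B$. Then, for all $t\ge0$,*

$$
D_{t+T}\le\Big(1-\frac{\eta^T}2\Big)D_t,\qquad
\|x(t)-x^\infty\|\le2\Big(1-\frac{\eta^T}2\Big)^{\lfloor t/T\rfloor}D_0 .
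$$

*Proof.* Let $m\ge1$, $T=(2m+1)B$, and $\theta=\eta^T$. We claim that

$$
D_{t+T}\le(1-\theta)R+\omega\Big(\frac{8\theta R}{\eta m}\Big)\qquad\text{whenever }D_t<R\le R_0.\tag{3.1}
$$

Choose $x^*\in X^*$ with $d_t(x^*)\le R$. Then $\|x^*-\bar x\|\le2R_0$. By Lemma 2.2, the point $y=x^*+\theta(x(t)-x^*)$ lies in $Z(t,t+T;(1-\theta)R)$, and $\|y-x^*\|\le\theta R$. The point $z^m$ of Lemma 2.4 therefore satisfies

$$
d_{t+T}(z^m)\le(1-\theta)R,\qquad\|z^m-\bar x\|\le3R_0,\qquad\|z^m-h(z^m)\|\le\frac{8\theta R}{\eta m}.
$$

Since $D_{t+T}\le d_{t+T}(z^m)+\rho(z^m)$, the claim follows.

(a) Suppose that $D=\lim_tD_t>0$, and put $\varepsilon_m=16\theta D/(\eta m)$, where $\theta=\eta^{(2m+1)B}$. As $m\to\infty$, we have $\varepsilon_m\to0$ and

$$
\frac{\varepsilon_m\log(1/\varepsilon_m)}{\theta D}\longrightarrow\frac{32B\log(1/\eta)}\eta .
$$

We can thus fix $m$ with $\omega(\varepsilon_m)\le\theta D/2$. For large $t$ we have $D_t<2D$. Letting $R\downarrow D_t$ and then $t\to\infty$ in (3.1) gives $D\le(1-\theta/2)D$, which is impossible.

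So $D_t\to0$. By Lemma 2.1(a), $\|x(u)-x(t)\|\le2D_t$ for $u\ge t$. Hence the run has a limit $x^\infty$, which lies in the closed set $X^*$, and $\|x(t)-x^\infty\|\le2D_t$.

(b) With $m=\lceil16K/\eta\rceil$, the last term of (3.1) is at most $\theta R/2$. Let $R\downarrow D_t$, and use the bound just obtained. □

The hypothesis of (b) holds whenever the synchronous iteration halves the error in a fixed number $k$ of steps. Indeed, $\rho(f^k(x))\le\rho(x)/2$ implies

$$
\rho(x)\le2\|x-f^k(x)\|\le2k\eta\|x-h(x)\|.
$$

Thus uniform geometric convergence of the synchronous iteration survives every bounded amount of asynchronism. For affine mappings on $\ell_\infty(I)$, plain convergence is enough.

**PROPOSITION 3.2.** *Let $h(x)=Ax+b$ on $\ell_\infty(I)$, where $A$ is linear and $\|A\|\le1$. Suppose that, for some $\gamma\in(0,1)$, the synchronous iteration $x:=(1-\gamma)x+\gamma h(x)$ converges in norm from every starting point. Then every run converges geometrically to a fixed point.*

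*Proof.* The hypothesis gives a fixed point $x^*$. It also shows that the powers of $M=(1-\gamma)\mathrm{Id}+\gamma A$ converge strongly to a projection $P$ onto the fixed vectors of $A$.

We use a theorem of Lotz [13]: if the Cesàro means of a power bounded operator on $\ell_\infty(I)$ converge strongly, then they converge in operator norm. So $M_k=k^{-1}\sum_{j<k}M^j$ satisfies $\|M_k-P\|\le1/2$ for some $k$.

Given $x$, let $e=(\mathrm{Id}-P)(x-x^*)$. Then $\rho(x)\le\|e\|$ and $\|M_ke\|\le\|e\|/2$. Hence

$$
\rho(x)\le2\|e-M_ke\|\le2k\|e-Me\|=2k\gamma\|x-h(x)\|,
$$

and Proposition 3.1(b) applies. □

## 4. Sharpness

Both examples below have $\gamma_i(t)=1/2$, equal initial vectors, and no communication delays. They use the same schedule. *Round $m$*, for $m\ge0$, consists of the times $mB,\dots,mB+B-1$. In this round, processor $m+1$ updates only at time $mB$, and all other processors update at every time. Assumption A holds with $\eta=1/2$.

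### 4.1. The exponent in the rate

**PROPOSITION 4.1.** *Let $n\ge2$ and $B\ge3$. There is a linear nonexpansive $h$ on $\mathbb R^n$ with $X^*=\{0\}$ and $\rho(x)\le(n/2)\|x-h(x)\|$ for all $x$, and a run with $D_0=1$, such that*

$$
\|x(mB)\|\ge1-2(m+1)\,2^{-(B-2)(n-1)},\qquad m\ge0 .
$$

*Proof.* Identify $\mathbb R^n$ with the sequences $(x_i)_{i\in\mathbb Z}$ satisfying $x_{i+n}=-x_i$, and number the processors modulo $n$. Let $h_i(x)=x_{i-1}$. The error bound follows from $2|x_i|=|x_i-x_{i-n}|\le n\|x-h(x)\|$. Start from $x_{-n}=\dots=x_{-1}=1$. All components stay in $[-1,1]$.

Let $\lambda=2^{B-2}$ and $q=(1+1/\lambda)/2$. Then $q^B\le1/\lambda$, because $(1+2^{2-B})^B\le4$ for $B\ge3$. With $a_m=1-2m\lambda^{1-n}$, we show by induction that

$$
x_{m-k}(mB)\ge a_m-2\lambda^{-k},\qquad0\le k\le n.\tag{4.1}
$$

This holds for $m=0$. Assume it for $m$. During round $m$, the component $x_{m-(n-1)}$ is updated only at the first step, when it is averaged with $x_{m-n}$. Both are then at least $a_m-2\lambda^{1-n}=a_{m+1}$. So $x_{m-(n-1)}\ge a_{m+1}$ throughout the round.

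The components $x_{m-k}$ with $0\le k\le n-2$ are updated at every step. Induction on $l$ gives

$$
x_{m-k}(mB+l)\ge a_{m+1}-2q^l\lambda^{-k},\qquad0\le k\le n-1,\quad0\le l\le B.
$$

The case $l=B$ yields (4.1) for $m+1$ and $1\le k\le n$. The case $k=0$ holds because all components are at least $-1$. Taking $k=n$ in (4.1) proves the result. □

Consider now the first time at which $D_t\le D_0/2$, for relaxation parameter $1/2$ and a linear error bound with constant $K\ge1$. By Proposition 3.1(b), this time is at most $T2^{T+1}$, where $T\le(64K+3)B$. By Proposition 4.1 with $n=\lfloor2K\rfloor$, it can exceed $B(2^{(B-2)(n-1)-2}-2)$. For $B\ge3$, its worst case is therefore $2^{\Theta(BK)}$ as $BK\to\infty$.

### 4.2. The logarithmic threshold

**PROPOSITION 4.2.** *There is a nonexpansive $h$ on $\ell_\infty(\mathbb Z)$ with $X^*=\{0\}$ that has the following properties.*

(a) *If $\|x-h(x)\|\le\varepsilon$ and $0<\varepsilon\le1$, then $\|x\|\le\varepsilon\,(4+\log_2(1/\varepsilon))$.*

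(b) *For every $\gamma\in(0,1)$, the synchronous iteration $x:=(1-\gamma)x+\gamma h(x)$ converges in norm from every starting point.*

(c) *Some run with $B=3$ does not converge in norm, and its residual does not tend to zero.*

*Proof.* Let $U$ be the set of $u\in[-1,1]^{\mathbb Z}$ for which there is an integer $m$ with

$$
u_i=-1\quad(i>m),\qquad u_{m-k}\ge1-2^{1-k}\quad(k\ge0).\tag{4.2}
$$

Define

$$
r(x)=\max\{0,\,1-\operatorname{dist}(x,U)\},\qquad h_i(x)=\max\{-r(x),\,\min\{r(x),\,x_{i-1}\}\}.
$$

Maxima and minima of 1-Lipschitz functions are 1-Lipschitz, so $h$ is nonexpansive. Also $h(0)=0$, and $h_i(x)=x_{i-1}$ on $U$.

(a) Let $\|x-h(x)\|\le\varepsilon$ and $r=r(x)$. Then $\|x\|\le r+\varepsilon$. Hence $|h_i(x)-x_{i-1}|\le\varepsilon$, and $|x_i-x_{i-1}|\le2\varepsilon$ for all $i$.

If $0<r'<r$, some $u\in U$ is within $1-r'$ of $x$. With $m$ as in (4.2), we get $x_{m+1}\le-r'$ and $x_{m-k}\ge r'-2^{1-k}$. It follows that $2r'-2^{1-k}\le2(k+1)\varepsilon$. Whether or not $r$ is positive, we conclude that

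$$
\|x\|\le2^{-k}+(k+2)\varepsilon\qquad\text{for all }k\ge0.
$$

Take $k=\lceil\log_2(1/\varepsilon)\rceil$. Letting $\varepsilon\downarrow0$ also shows that $X^*=\{0\}$.

(b) The synchronous orbits are bounded, so their residuals tend to zero by Ishikawa's theorem, quoted in §1. Now use (a).

(c) Start from $x_i=1$ for $i<0$ and $x_i=-1$ for $i\ge0$, and apply the schedule to the shift $x\mapsto(x_{i-1})_i$. We claim that $x(3m)$ satisfies (4.2) and that $x_m(3m)=-1$. This holds for $m=0$.

If it holds for $m$, then processor $m+1$ makes its only update of round $m$ while $x_m=-1$. So all components with $i>m$ remain equal to $-1$. The others satisfy

$$
x_{m-k}(3m+l)\ge1-(3/4)^l\,2^{1-k},\qquad k\ge0,\quad0\le l\le3 .
$$

Since $(3/4)^3<1/2$, the claim holds for $m+1$.

All the iterates lie in $U$, so they also form a run for $h$. We have $x_m(3m)=-1$, $x_{m-1}(3m)\ge0$, and $x_m(3m+3)\ge0$. Thus both the residual of $x(3m)$ and $\|x(3m+3)-x(3m)\|$ are at least 1. □

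## 5. Pseudo-nonexpansive mappings

Lemma 2.3 needs nonexpansiveness, but Lemma 2.1 does not. We now treat pseudo-nonexpansive mappings on $X=\ell_\infty(I)$, combining the use of boxes, as in [2], with Birkhoff's minimal sets. A *box* is a set $Q=\prod_i[a_i,b_i]$ with $a,b\in X$ and $a\le b$.

**Assumption D.**

(a) On each bounded set, $h$ is continuous from the product topology to the norm topology.

(b) $X^*$ is nonempty, and $\|h(x)-x^*\|\le\|x-x^*\|$ for all $x\in X$ and $x^*\in X^*$.

(c) No box $Q$ with more than one point has both of the following properties:

- whenever $a_i=b_i$, the function $h_i$ takes the value $a_i$ on $Q$;
- whenever $a_i<b_i$, it takes on $Q$ a value below $a_i$ and a value above $b_i$.

**PROPOSITION 5.1.** *Under Assumptions A and D, every run converges in norm to an element of $X^*$.*

*Proof.* By Lemma 2.1, the run stays in a closed ball $P$, which is compact in the product topology. For $t\notin\mathcal T_i$, put $\gamma_i(t)=0$ and $x^i(t)=x(t)$. The data $(x(t),(x^i(t))_i,(\gamma_i(t))_i)$ then range over a compact product space.

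Translate this sequence by amounts tending to infinity. The cluster points of the translates form a nonempty, compact, translation invariant set of sequences indexed by $\mathbb Z$. They satisfy (1.1) and Assumption A at all times, because these are closed conditions by Assumption D(a). By Zorn's lemma, there is a minimal nonempty closed invariant subset $M$. The backward translates of any member of $M$ are dense in $M$.

Let $Q$ be the smallest box containing the iterates $y(t)$ of all members of $M$. It also contains their outdated vectors. If $a_i=b_i$, any update of processor $i$ shows that $h_i$ takes the value $a_i$ on $Q$.

If $a_i<b_i$, compactness gives a member with $y_i(0)=b_i$, and density gives $y_i(t)<b_i$ for some $t<0$. So some update moves this component from below $b_i$ to $b_i$. Its relaxation parameter is less than 1, so $h_i$ exceeds $b_i$ somewhere on $Q$. In the same way, $h_i$ falls below $a_i$ somewhere on $Q$. By Assumption D(c), $Q$ is a single point $x^*$, and then $h(x^*)=x^*$.

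Let $\varepsilon>0$. By Assumption D(a), there are a finite $F\subset I$ and $\delta>0$ such that $\|h(x)-x^*\|\le\varepsilon$ on

$$
V=\{x\in P:\ |x_j-x_j^*|<\delta\text{ for all }j\in F\}.
$$

The constant sequence $x^*$ is a cluster point of the translates, so the run stays in $V$ over arbitrarily long intervals. After the first $B$ steps of such an interval, the outdated vectors also lie in $V$. Each update of processor $i$ then multiplies $\max\{0,|x_i-x_i^*|-\varepsilon\}$ by at most $1-\eta$. Hence $d_t(x^*)\le2\varepsilon$ for some $t$, and Lemma 2.1(a) completes the proof. □

We verify that this contains the relaxed form of [19, Prop. 2.1]. The assumptions there are that $I$ is finite, that D(a) and D(b) hold, that $X^*$ is convex, and that the following condition holds:

(5.1) *If $x^*\in X^*$ and $\|x-x^*\|=\rho(x)=\beta>0$, then $J=\{i:|x_i-x_i^*|=\beta\}$ contains an index $i$ such that $h_i(y)\ne y_i$ whenever $y_j=x_j$ for $j\in J$ and $|y_j-x_j^*|<\beta$ for $j\notin J$.*

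**LEMMA 5.1.** *These assumptions imply Assumption D(c).*

*Proof.* Suppose that $Q$ has more than one point and has the two properties in D(c). Choose $x^*\in X^*$ to minimize $\beta=\max_{x\in Q}\|x-x^*\|$, which is positive. Let $J$ be the set of $i$ with $\max\{b_i-x_i^*,\,x_i^*-a_i\}=\beta$. For $i\in J$, the second property would contradict D(b) if $a_i<b_i$. So $a_i=b_i$ for all $i\in J$.

Fix $x\in Q$. The first property and (5.1) give $\rho(x)<\beta$, so $\|x-y^*\|<\beta$ for some $y^*\in X^*$. As in [19], move $x^*$ slightly toward $y^*$. The new point is in $X^*$. Its deviations from $Q$ in the coordinates of $J$ drop below $\beta$, and the finitely many others stay below $\beta$. This contradicts the choice of $x^*$. □

## 6. Applications

The mappings in §§3, 5, 6, and 7 of [19] are shown there to be nonexpansive, after a rescaling in the Markov chain case. The network flow mapping of [19, §4] is nonexpansive too. Its $i$th component projects the price $p_i$ onto an interval whose endpoints are monotone in the other prices and commute with adding a constant to them. Proposition 2.1 thus covers all these problems whenever a fixed point exists, with no irreducibility assumption.

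For infinite networks we use the following test.

**LEMMA 6.1.** *Let $X=\ell_\infty(I)$. Suppose that for every ball there are $\kappa\in[0,1)$ and a finite nonempty $F\subset I$ such that, on that ball,*

$$
\|h(x)-h(y)\|\le\kappa\|x-y\|+\max_{j\in F}|x_j-y_j|.\tag{6.1}
$$

*Then $h$ is condensing.*

*Proof.* Let $S$ be bounded, $r>\chi(S)$, and $\varepsilon>0$. Take $\kappa$ and $F$ for a ball containing $S$. Cut $S$ into finitely many pieces of diameter at most $2r$, on each of which the coordinates in $F$ vary by at most $\varepsilon$. The image of a piece has diameter at most $2\kappa r+\varepsilon$. In $\ell_\infty(I)$, a set of diameter $d$ lies in a ball of radius $d/2$. Hence $\chi(h(S))\le\kappa\chi(S)$. □

In the three problems below, $I$ is countable.

**6.1. Undiscounted dynamic programming and agreement.** Let

$$
h_i(x)=\inf_{u\in U(i)}\Big\{c(i,u)+\sum_jp_{ij}(u)x_j\Big\},
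$$

where the control sets $U(i)$ are nonempty, $c$ is bounded, $p_{ij}(u)\ge0$, and $\sum_jp_{ij}(u)\le1$. Suppose that $\sum_{j\notin F}p_{ij}(u)\le\kappa<1$ for some finite set $F$ and all $i$ and $u$. Then $h$ is nonexpansive and satisfies (6.1). If Bellman's equation $x=h(x)$ has a bounded solution, every run converges uniformly to such a solution. With one control per state, zero costs, and stochastic rows, this is the agreement iteration on an infinite network.

**6.2. Neural networks.** Let $h_i(x)=\phi_i(\sum_j\lambda_{ij}x_j+\sigma_i)$, where each $\phi_i:\mathbb R\to[-1,1]$ is 1-Lipschitz and $\sum_j|\lambda_{ij}|\le1$. Suppose that $\sum_{j\notin F}|\lambda_{ij}|\le\kappa<1$ for some finite $F$ and all $i$. Again $h$ is nonexpansive and satisfies (6.1). A continuous condensing mapping of a closed ball into itself has a fixed point [17]. So every run converges uniformly to an equilibrium.

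**6.3. Transportation with entropy cost.** Let the sources $i$ and the sinks $j$ have positive supplies $\mu_i$ and demands $\nu_j$, each summing to 1, and let $c_{ij}$ be bounded. Define

$$
h_i(x)=-\log\sum_j\nu_je^{x_j-c_{ij}},\qquad h_j(x)=-\log\sum_i\mu_ie^{x_i-c_{ij}}.
$$

The fixed points are the bounded price vectors for which the flows $\mu_i\nu_je^{x_i+x_j-c_{ij}}$ meet all supplies and demands.

A directional derivative of $-h_i$ is a weighted average of the components of the direction. On a ball, the weights are at most $C\nu_j$, with $C$ independent of $i$. The analogous statement holds for $h_j$. Thus $h$ is nonexpansive, and (6.1) holds with $\kappa=1/2$ when $F$ is large enough. If a fixed point exists, every run converges uniformly to one.

## 7. Conclusion and extensions

For nonexpansive mappings with a fixed point, the finiteness of the set of processors can be replaced by the condensing property or by an error bound of order $o(\varepsilon\log(1/\varepsilon))$. Both results rest on Lemma 2.3, which compares an arbitrary run with the synchronous mapping. The proofs in §§2 and 3 remain valid if each component $x^i_j(t)$ is any convex combination of the last $B$ values of $x_j$.

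We have not determined the best constant in the exponent of $2^{\Theta(BK)}$, and Propositions 2.1 and 5.1 give no rate. A necessary and sufficient condition for nonlinear mappings also remains open. Proposition 4.2 shows that convergence of the synchronous iteration is not such a condition.
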